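# Reordering the Slots of a Power-Scheduled Kalman Filter Changes Its Steady-State Riccati Bound by at Most a Plant-Independent Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the power-scheduled Kalman filter of Wang, Chen, Sun and Cai, the $m$ components of a measurement are sent one after another. Performance is assessed through a composition of $m$ modified Riccati maps with parameters $\lambda_i\in(0,1)$. These maps do not commute, and we ask how much their order can matter. Let $\Lambda=\prod_i(1-\lambda_i)^{-1}$. For every time-invariant plant with $(A,Q^{1/2})$ controllable, we prove that a steady state exists for all orders or for none, and that any two steady states are within a factor $\Lambda^{72}$ in the semidefinite order. For time-varying plants with $n$ states, any two sequences of orders started from the same covariance remain within a factor $\Lambda^{72n}$ forever. When $m\ge2$, factors below $\Lambda^{1/2}$ and $\Lambda^{n-1/2}$, respectively, are impossible, so both exponents are correct up to an absolute constant. These results concern the deterministic Riccati recursion. An example shows that they do not extend in general to the mean of the filter's random covariance.

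## I. Introduction

Battery-powered sensors that share a radio channel usually report in turn, and a designer must decide who reports first. For the ordinary Kalman filter with independent measurement noises, the decision has no effect on the estimate at the end of the sampling period. Each measurement adds a fixed matrix to the inverse covariance, and addition is commutative.

This changes when a slot delivers only a fraction $\lambda$ of the usual covariance reduction. The resulting modified algebraic Riccati equation (MARE) appears for packet drops [2], sign quantization [3] and innovation-based scheduling [4], [5]. Wang, Chen, Sun and Cai [1] choose a high or low transmission power separately for each measurement component, which leads to a MARE composed of $m$ such partial updates. They fix the order $1,\dots,m$. Their necessary stability condition is symmetric in the sensors, whereas their sufficient condition and their covariance bound are built from that particular order.

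Several lines of work come close to the question of order. Sequential fusion of event-triggered sensors is treated in [6], and certain set-valued filters are proved independent of the fusion sequence in [7]. The sharp stability criteria of [8], [9] concern exact Kalman updates, which commute. Decoding orders also arise in successive Wyner–Ziv coding [10], where they index the vertices of a rate region. We know of no earlier bound on the effect of the order in the composite MARE that is uniform over plants and over time.

The difficulty is accumulation. One period of reordering costs at most the factor $\Lambda=\prod_i(1-\lambda_i)^{-1}$, so $k$ periods cost at most $\Lambda^k$. Contraction arguments of the kind used in [11]–[13] can stop this growth when the recursion forgets its past. Their constants depend on the forgetting rate, however, and that rate can vanish at the stability boundary.

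Our contributions are the following.

1. For arbitrary time-varying plants and orders, with a common initial covariance, the accumulated factor never exceeds $\Lambda^{72n}$ (Theorem 1). Thus no reordering turns an unbounded MARE sequence into a bounded one.
2. For time-invariant plants with $(A,Q^{1/2})$ controllable, the sufficient condition of [1] holds for all orders or for none. The steady states of fixed orders differ by at most $\Lambda^{72}$, whatever the dimension, the noise levels or the stability margin (Theorem 2).
3. For every choice of $m\ge2$ parameters $\lambda_i\in(0,1)$, both exponents are optimal up to an absolute constant (Theorem 3). In particular, the dimension must appear in the first bound.

Section II sets up the recursion and two auxiliary functions. Section III compares two orders over one period. Section IV proves the theorems, and Section V concludes.

*Notations:* A prime denotes transposition, and inequalities between symmetric matrices are in the semidefinite order. We write $\|\cdot\|$ for the spectral norm and $t_+=\max(t,0)$. Logarithms are natural.

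## II. Problem Formulation and Preliminaries

The plant and its $m$ scalar measurements are
$$x_k=Ax_{k-1}+w_k,\qquad y_k^i=C_ix_k+\upsilon_k^i,$$
where $x_k\in\mathbb R^n$. The noises are independent, with covariances $Q\ge0$ and $R_i>0$. Unless stated otherwise, $A,Q,C_i,R_i$ may depend on $k$, and we suppress this index. Fix $\lambda_1,\dots,\lambda_m\in(0,1)$ and put
$$h(X)=AXA'+Q,\qquad g_i(X)=X-\lambda_i\frac{XC_i'C_iX}{C_iXC_i'+R_i}.$$
An *order* is a permutation $\sigma$ of the sensors, and $\mathcal M^\sigma=g_{\sigma(m)}\circ\cdots\circ g_{\sigma(1)}$. A sequence of orders $\sigma=(\sigma_k)$ generates the MARE sequence
$$P_k^\sigma=\mathcal M^{\sigma_k}\big(h(P_{k-1}^\sigma)\big),\qquad P_0^\sigma=P_0\ge0.\tag{1}$$
Throughout,
$$b_i=-\log(1-\lambda_i),\qquad b=\sum_ib_i,\qquad \Lambda=e^b.$$

*Remark 1:* The filter of [1] propagates a random matrix $\Pi_k$, obtained from (1) by replacing $\lambda_i$ with a variable $t_k^i$. This variable equals $1$ if the packet arrives and a threshold-dependent constant $\nu_i\in(0,1)$ otherwise. Under the Gaussian approximation adopted there, the $t_k^i$ are independent with means $\lambda_i$, and Jensen's inequality gives $\mathbb E\,\Pi_k\le P_k$. If packets are instead dropped independently with probabilities $1-\lambda_i$, then $P_k$ is exactly the error covariance of the sequential estimator whose gains are precomputed from (1). Our theorems are statements about (1) and involve no approximation.

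The first auxiliary function measures information gain. For $Z>0$ and $H\ge0$, let
$$F(Z;H)=\log\det(Z+H)-\log\det Z.$$

**Lemma 1:** The function $F$ has these properties.

1. It is nonincreasing and convex in $Z$.
2. $F(Z;H_1+H_2)=F(Z;H_1)+F(Z+H_1;H_2)\le F(Z;H_1)+F(Z;H_2)$.
3. $F(Z;\kappa H)\le\kappa F(Z;H)$ for $\kappa\ge1$.

*Proof:* We have $F(Z;H)=\int_0^1\operatorname{tr}[H(Z+tH)^{-1}]\,dt$, and matrix inversion is decreasing and convex. This gives Fact 1, and Fact 2 follows. For Fact 3, apply $\log(1+\kappa x)\le\kappa\log(1+x)$ to the eigenvalues of $Z^{-1}H$. ∎

The second function compares two covariances. For $X,Y>0$, let $\ell_1(X,Y)\ge\ell_2(X,Y)\ge\cdots$ be the logarithms of the eigenvalues of $X^{-1}Y$. These numbers also underlie the metrics in [11], [12]. Note that $Y\le e^tX$ if and only if $\ell_1\le t$. Define the *excess above level* $\tau$ by
$$\Phi_\tau(X,Y)=\sum_j(\ell_j-\tau)_+=\max_{r\ge0}\sum_{j\le r}(\ell_j-\tau).\tag{2}$$

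**Lemma 2:** Let $X,Y>0$.

1. With $J=X^{-1}$ and $K=e^\tau Y^{-1}$,
$$\Phi_\tau(X,Y)=\min\{\log\det Z:\ Z\ge J,\ Z\ge K\}-\log\det K.$$
If $J$ and $K$ are diagonal, their entrywise maximum is a minimizer.
2. If $B$ has full row rank, then $\ell_j(BXB',BYB')\le\ell_j(X,Y)$.
3. If $Q>0$ and $\tau\ge0$, then $\Phi_\tau(h(X),h(Y))\le\Phi_\tau(X,Y)$. The inequality is strict when $\tau<\ell_1(X,Y)$.

*Proof:* For Fact 1, use a congruence to make $K=I$ and $J$ diagonal. The $j$th eigenvalue of a feasible $Z$ is then at least $\max(1,e^{\ell_j-\tau})$, and the entrywise maximum attains all these bounds. Fact 2 is the Courant–Fischer principle for the quotient $x'Yx/x'Xx$.

For Fact 3, apply Fact 2 to $\operatorname{diag}(X,I)$ and $\operatorname{diag}(Y,I)$ with $B=[A,\ Q^{1/2}]$. This gives $\ell_j(h(X),h(Y))\le\ell_j(X,Y)_+$. If $\ell_1=\ell_1(X,Y)>0$, then also $h(Y)\le e^{\ell_1}AXA'+Q<e^{\ell_1}h(X)$, which gives strictness. ∎

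## III. Comparing Two Orders over One Sampling Period

Using different orders can increase $\Phi_\tau$. We show that this happens only on a set of levels $\tau$ whose length is at most a constant times $b$. The first ingredient is a determinant inequality. From now on, $\kappa=9/2$.

**Lemma 3:** Let $J=\operatorname{diag}(p_j)$ and $K=\operatorname{diag}(q_j)$ be positive definite, with $\max(p_j,q_j)=1$ for all $j$. Let $W=W_1+W_2$ with $W_1,W_2\ge0$. Suppose that for every vector $u$ with $uu'\le W$ and every $\delta\in(0,2)$,
$$\sum_ju_j^2\,\frac{(1+\delta)q_j-p_j}{\Delta_j}\le\frac1\kappa,\qquad \sum_ju_j^2\,\frac{(1+\delta)p_j-q_j}{\Delta_j}\le\frac1\kappa,\tag{3}$$
where $\Delta_j=(p_j-q_j)^2+\delta^2p_jq_j$. Then
$$F(I;W)\le F(J+W_1;W_2)+F(K+W_2;W_1).\tag{4}$$

*Proof:* Add the two inequalities in (3) and let $\delta\to2$. This gives $\sum_ju_j^2/(p_j+q_j)\le1/\kappa$. Since $p_j+q_j\le2$,
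$$\|W\|\le2/\kappa=4/9.\tag{5}$$

*Step 1: a scalar inequality.* For $0<\delta\le1/2$, set
$$\alpha_j=\delta\,\frac{(1+\delta)q_j-p_j}{\Delta_j}+\frac{7(1-q_j)}{6\delta},\qquad \bar\alpha_j=\delta\,\frac{(1+\delta)p_j-q_j}{\Delta_j}+\frac{7(1-p_j)}{6\delta}.$$
We claim that both numbers are positive and that $\alpha_j\bar\alpha_j\ge1$. By symmetry, assume $p_j=1$. Write $q_j=1-\delta s$ with $s\ge0$, and put $d=s^2+q_j$. Then $\Delta_j=\delta^2d$ and
$$\alpha_j=\frac{q_j-s}{d}+\frac{7s}6,\qquad\bar\alpha_j=\frac{1+s}d>0.$$
Expanding the product and using $d\ge(2-\delta)s$, we obtain
$$d^2(\alpha_j\bar\alpha_j-1)=s\Big[(1+\delta)d-(2+\delta)s+\frac{(1+s)d}6\Big]\ge sd\Big[\frac16-\frac{\delta^2}{2-\delta}\Big]\ge0.$$

*Step 2: a vector inequality.* We claim that if $uu'+vv'\le W$, then
$$(u'v)^2\le\tfrac{14}{27}\big[u'(I-K)u+v'(I-J)v\big].\tag{6}$$
We may assume $z=u'v>0$. The Gram matrix of $u,v$ has norm at most $\|W\|$, so $2z\le|u+v|^2/2\le2/\kappa$. Hence $\delta=\kappa z/2$ lies in $(0,1/2]$. Step 1 gives $2u_jv_j\le\alpha_ju_j^2+\bar\alpha_jv_j^2$. Sum over $j$, applying the first inequality in (3) to $u$ and the second to $v$:
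$$2z\le\frac{2\delta}\kappa+\frac7{6\delta}\big[u'(I-K)u+v'(I-J)v\big].$$
Substituting $\delta=\kappa z/2$ proves (6).

*Step 3: matrices.* Let $G_i=W_i(I+W_i)^{-1}\le W_i$. Take full orthonormal systems $(a_k)$ and $(c_k)$ of left and right singular vectors of $G_1^{1/2}G_2^{1/2}$. Put $u_k=G_1^{1/2}a_k$ and $v_k=G_2^{1/2}c_k$. Then
$$G_1=\sum_ku_ku_k',\qquad G_2=\sum_kv_kv_k',\qquad\operatorname{tr}G_1G_2=\sum_k(u_k'v_k)^2.$$
Each pair $u_k,v_k$ satisfies the hypothesis of (6), so
$$\operatorname{tr}G_1G_2\le\tfrac{14}{27}D,\qquad D:=\operatorname{tr}G_1(I-K)+\operatorname{tr}G_2(I-J)\ge0.\tag{7}$$
The tangent inequality at $Z=I$ for the convex function $F$ gives
$$F(J+W_1;W_2)\ge F(I;W_2)+\operatorname{tr}G_2(I-J-W_1),$$
$$F(K+W_2;W_1)\ge F(I;W_1)+\operatorname{tr}G_1(I-K-W_2).$$
Moreover, $I+W=(I+W_1)(I-G_1G_2)(I+W_2)$, and the eigenvalues of $G_1G_2$ lie in $[0,1)$. Thus
$$F(I;W)\le F(I;W_1)+F(I;W_2)-\operatorname{tr}G_1G_2.$$
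By (5), $W_i\le\frac{13}9G_i$. The right side of (4) therefore exceeds the left side by at least
$$D-\tfrac{17}9\operatorname{tr}G_1G_2\ge\big(1-\tfrac{238}{243}\big)D\ge0.\qquad∎$$

To verify (3) we use two classical tools. The first is the finite-dimensional form of Krein's spectral shift formula [14], which we derive where it is needed. The second is the Hardy–Littlewood maximal inequality on the line [15, Ch. I]: for integrable $\xi\ge0$ and $a>0$,
$$\operatorname{Leb}\Big\{\tau:\ \sup_{r>0}\frac1{2r}\int_{\tau-r}^{\tau+r}\xi>a\Big\}\le\frac2a\int\xi.\tag{8}$$

**Proposition 1:** For any $X,Y>0$ and any orders $\sigma,\rho$, there is a set $\mathcal B\subset\mathbb R$ of Lebesgue measure at most $72b$ such that
$$\Phi_\tau\big(\mathcal M^\sigma(X),\mathcal M^\rho(Y)\big)\le\Phi_\tau(X,Y)\qquad\text{for all }\tau\in[0,\infty)\setminus\mathcal B.$$

*Proof:* *Step 1: removing the measurement noise.* Let $R=\operatorname{diag}(R_i)$. Replace $X,Y$ by $\operatorname{diag}(X,R),\operatorname{diag}(Y,R)$. Replace sensor $i$ by the noiseless sensor $[C_i,\ e_i']$, where $e_i$ is the $i$th unit vector of $\mathbb R^m$.

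Row and column $n+i$ of the running covariance are unchanged until sensor $i$ is processed. Hence the leading $n\times n$ block follows the original updates. For $\tau\ge0$ the enlargement leaves the initial $\Phi_\tau$ unchanged. By Lemma 2, passing back to the leading block cannot increase the final $\Phi_\tau$. It therefore suffices to treat $R_i=0$ and $C_i\ne0$, in arbitrary dimension.

*Step 2: information form.* In this case
$$g_i(X)^{-1}=X^{-1}+\frac{\lambda_i}{1-\lambda_i}\,\frac{C_i'C_i}{C_iXC_i'},$$
so each update raises the log-determinant of the inverse by exactly $b_i$. Write
$$\mathcal M^\sigma(X)^{-1}=X^{-1}+U,\qquad\mathcal M^\rho(Y)^{-1}=Y^{-1}+\tilde V.$$
Here $U=\sum_iU_i$ and $\tilde V=\sum_i\tilde V_i$, and the increments $U_i,\tilde V_i$ are positive multiples of $C_i'C_i$. We have $F(X^{-1};U)=F(Y^{-1};\tilde V)=b$.

*Step 3: the exceptional set.* Let $\ell_j=\ell_j(X,Y)$ and
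$$\ell_j^+=\ell_j\big((X^{-1}+\kappa U)^{-1},Y\big),\qquad\ell_j^-=\ell_j\big(X,(Y^{-1}+\kappa\tilde V)^{-1}\big).$$
Then $\ell_j^-\le\ell_j\le\ell_j^+$. Let $\xi$ be the sum of the indicator functions of the intervals $[\ell_j^-,\ell_j^+]$. By Lemma 1,
$$\int\xi=F(X^{-1};\kappa U)+F(Y^{-1};\kappa\tilde V)\le2\kappa b=9b.$$
Let $\mathcal B$ be the set in (8) with $a=1/4$. Its measure is at most $72b$.

Fix $\tau\notin\mathcal B$, and put $J=X^{-1}$, $K=e^\tau Y^{-1}$, $V_i=e^\tau\tilde V_i$ and $V=\sum_iV_i$. After a change of state coordinates, $J=\operatorname{diag}(p_j)$ and $K=\operatorname{diag}(q_j)$ with $\max(p_j,q_j)=1$.

Since $U_i$ and $V_i$ are proportional, the sensors split into a set $S$ on which $U_i\ge V_i$ and its complement $T$, on which $U_i\le V_i$. Using set subscripts for partial sums, define
$$W_1=U_T,\qquad W_2=V_S,\qquad W=W_1+W_2.$$
Then $W\le U$ and $W\le V$.

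*Step 4: verification of (3).* Let $uu'\le W$, and write $\delta=2\sin(\omega/2)$ with $0<\omega<\pi$. Put $t_j=\ell_j-\tau$. Let $\hat t_j$ be the logarithms of the eigenvalues of $K^{-1}(J+\kappa uu')$, in decreasing order. Since $uu'\le U$, we have $t_j\le\hat t_j\le\ell_j^+-\tau$. The matrix determinant lemma gives
$$f:=1+\kappa\sum_j\frac{u_j^2}{p_j-e^{i\omega}q_j}=\frac{\det(J+\kappa uu'-e^{i\omega}K)}{\det(J-e^{i\omega}K)}=\prod_j\frac{e^{\hat t_j}-e^{i\omega}}{e^{t_j}-e^{i\omega}}.$$
The derivative of $\arg(e^t-e^{i\omega})$ with respect to $t$ is
$$\mathsf k(t)=\frac{\sin\omega}{2(\cosh t-\cos\omega)}.$$
This kernel is positive, even and decreasing in $|t|$, so it is a positive mixture of indicators of centered intervals. Its integral is $\pi-\omega$. Because $\tau\notin\mathcal B$,
$$0\le\arg f=\sum_j\int_{t_j}^{\hat t_j}\mathsf k(t)\,dt\le\int\mathsf k(t)\,\xi(\tau+t)\,dt\le\chi:=\frac{\pi-\omega}4.$$
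Hence $\operatorname{Im}(e^{-i\chi}f)\le0$. Since $|p_j-e^{i\omega}q_j|^2=\Delta_j$, this reads
$$\kappa\sum_ju_j^2\,\frac{q_j\sin(\omega+\chi)-p_j\sin\chi}{\Delta_j}\le\sin\chi.$$
Now $\sin(\omega+\chi)=\sin3\chi=(1+2\cos2\chi)\sin\chi=(1+\delta)\sin\chi$, which proves the first inequality in (3).

For the second, exchange $J$ and $K$ and use $uu'\le V$. The intervals of integration then lie in $[\tau-\ell_j,\ \tau-\ell_j^-]$, and the same estimate holds because $\mathsf k$ is even. Thus (4) holds.

*Step 5: conclusion.* We first note that
$$F(J+U_T;U_S)\le\sum_{i\in S}b_i,\qquad F(K+V_S;V_T)\le\sum_{i\in T}b_i.\tag{9}$$
These are the familiar subset rate inequalities of successive decoding (cf. [10]). To prove the first, add the $U_i$ with $i\in S$ one at a time, in the order $\sigma$. Each is added to a matrix at least as large as in the actual run, so it contributes at most $b_i$. The second is proved in the same way with $\rho$, since $F$ is invariant under a common scaling of its arguments.

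Lemma 1, the inequalities $J,K\le I$, and then (4) and (9) give
$$\begin{aligned}F(I;U_S+V_T)&\le F(I;W)+F(J+W;U_S-W_2)+F(K+W;V_T-W_1)\\&\le F(J+W_1;U_S)+F(K+W_2;V_T)\le b.\end{aligned}$$
The matrix $I+U_S+V_T$ dominates both $J+U$ and $K+V$. By Fact 1 of Lemma 2,
$$\Phi_\tau\big(\mathcal M^\sigma(X),\mathcal M^\rho(Y)\big)\le b-\log\det(K+V)=-\log\det K=\Phi_\tau(X,Y).\qquad∎$$

## IV. Upper and Lower Bounds on the Effect of the Order

We first record some facts about steady states, using the frozen-gain method of [1], [2]. Consider a time-invariant plant and a fixed order $\sigma$, and let $\varphi=\mathcal M^\sigma\circ h$. Given gain vectors $L_i$, let $\phi$ be the affine map obtained by replacing each $g_i$ with
$$X\mapsto(1-\lambda_i)X+\lambda_i\big[(I+L_iC_i)X(I+L_iC_i)'+L_iR_iL_i'\big].$$
Completing the square shows that $g_i(X)$ is the minimum of this expression over $L_i$. Hence $\varphi$ is monotone and $\varphi\le\phi$, with equality at any prescribed $X$ for suitable gains. The sufficient condition of [1, Theorem 1] is
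$$\tilde P>\phi(\tilde P)\quad\text{for some }\tilde P>0\text{ and some gains }L_i.\tag{10}$$

**Lemma 4:** Let the plant be time-invariant with $(A,Q^{1/2})$ controllable, and fix an order. The following are equivalent.

1. Condition (10) holds.
2. The sequence $\varphi^k(0)$ is bounded.
3. The map $\varphi$ has a fixed point $\bar P\ge0$.

In that case $\bar P$ is unique and positive definite. Moreover, the map with $Q$ replaced by $Q+\varepsilon I$ has a fixed point that tends to $\bar P$ as $\varepsilon\downarrow0$.

*Proof:* Under (10), $\varphi^k(0)\le\tilde P$ for all $k$. The sequence $\varphi^k(0)$ is nondecreasing, so if it is bounded it converges to a fixed point.

Given a fixed point $\bar P$, choose gains with $\phi(\bar P)=\bar P$, and write $\phi(X)=\mathcal L(X)+N$ with $\mathcal L$ linear. For $X\ge0$ we have $\mathcal L(X)\ge AXA'/\Lambda$, and also $N\ge Q/\Lambda$. By controllability,
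$$\bar P-\mathcal L^n(\bar P)=\sum_{j<n}\mathcal L^j(N)>0.$$
Thus $\bar P>0$ and $\mathcal L^k\to0$ geometrically. The matrix $\tilde P=\bar P+\sum_{j\ge0}\mathcal L^j(I)$ satisfies (10). Any other fixed point obeys $\hat P\le\phi^k(\hat P)\to\bar P$, and uniqueness follows by symmetry.

Finally, replacing $Q$ by $Q+\varepsilon I$ adds $\varepsilon H$ to $\phi$, for a fixed $H\ge0$. The perturbed Riccati iterates started at $\bar P$ are nondecreasing and bounded by $\bar P+\varepsilon\sum_j\mathcal L^j(H)$. Their limit is the required fixed point. ∎

Both upper bounds now follow from Proposition 1.

**Theorem 1 (Time-varying plants and orders):** For any time-varying plant with $n$ states, any common $P_0\ge0$ and any two sequences of orders $\sigma,\rho$,
$$\Lambda^{-72n}P_k^\sigma\le P_k^\rho\le\Lambda^{72n}P_k^\sigma\qquad\text{for all }k\ge0.$$

*Proof:* For fixed $k$, the matrices depend continuously on the data. We may therefore assume that $P_0>0$ and that $Q>0$ at all times. Fix $c>72b$ and let $a_j=(n+1-j)c$ for $1\le j\le n+1$. We prove by induction on $k$ that
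$$\sum_{j\le r}\ell_j(P_k^\sigma,P_k^\rho)\le\sum_{j\le r}a_j,\qquad r=1,\dots,n.\tag{11}$$
This is clear for $k=0$. Assume it for $k-1$, and fix $r$. The interval $[a_{r+1},a_r]\subset[0,\infty)$ has length $c>72b$. It therefore contains a level $\tau$ outside the exceptional set of period $k$. By (2), Proposition 1, Lemma 2 and the induction hypothesis,
$$\begin{aligned}\sum_{j\le r}\big(\ell_j(P_k^\sigma,P_k^\rho)-\tau\big)&\le\Phi_\tau(P_k^\sigma,P_k^\rho)\le\Phi_\tau(P_{k-1}^\sigma,P_{k-1}^\rho)\\&\le\sum_{j\le n}(a_j-\tau)_+=\sum_{j\le r}(a_j-\tau).\end{aligned}$$
This proves (11). Take $r=1$ and let $c\downarrow72b$ to get the upper inequality. Exchanging $\sigma$ and $\rho$ gives the lower one. ∎

**Theorem 2 (Steady state):** Let the plant be time-invariant with $(A,Q^{1/2})$ controllable. If (10) holds for one order, then it holds for every order. In that case the steady states of any two fixed orders satisfy
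$$\Lambda^{-72}\bar P^\sigma\le\bar P^\rho\le\Lambda^{72}\bar P^\sigma.$$

*Proof:* The first assertion follows from Theorem 1 with $P_0=0$ and Lemma 4. For the second, the last part of Lemma 4 allows us to assume $Q>0$.

Let $\mathcal B$ be the exceptional set for the pair $h(\bar P^\sigma),h(\bar P^\rho)$, and let $\ell_1=\ell_1(\bar P^\sigma,\bar P^\rho)$. If some $\tau\in[0,\ell_1)$ were outside $\mathcal B$, then Proposition 1 and Lemma 2 would give
$$\Phi_\tau(\bar P^\sigma,\bar P^\rho)\le\Phi_\tau\big(h(\bar P^\sigma),h(\bar P^\rho)\big)<\Phi_\tau(\bar P^\sigma,\bar P^\rho).$$
Hence $[0,\ell_1)\subset\mathcal B$, and so $\ell_1\le72b$. Exchanging $\sigma$ and $\rho$ completes the proof. ∎

We next show that both bounds have the right form, even when only one sensor changes its place.

**Theorem 3 (Lower bounds):** Let $m\ge2$, and label the sensors so that $\lambda_1$ is smallest. Consider the fixed orders $\sigma=(1,2,\dots,m)$ and $\rho=(2,\dots,m,1)$.

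1. The factor $\Lambda^{72}$ in Theorem 2 cannot be replaced by any number below $(1-\lambda_1)\Lambda$, even for $n=1$.
2. The factor $\Lambda^{72n}$ in Theorem 1 cannot be replaced by any number below $(1-\lambda_1)\Lambda^n$, even if $A=I$ and $Q=0$ at all times.

Since $1-\lambda_1\ge\Lambda^{-1/m}$, these numbers are at least $\Lambda^{1/2}$ and $\Lambda^{n-1/2}$, respectively.

*Proof:* Put $\theta=1-\lambda_1$ and $\vartheta=\prod_{i\ge2}(1-\lambda_i)$, so that $1/\vartheta=\theta\Lambda$. If sensors $2,\dots,m$ are noiseless and share one nonzero row, they act as a single sensor with parameter $1-\vartheta$. Let
$$g(x)=x\,\frac{1+\theta x}{1+x}$$
be the scalar update of sensor 1 when $C_1=R_1=1$. The ratio $g(x)/x$ decreases strictly from $1$ to $\theta$.

1) Take $n=1$, all $C_i=1$, $R_1=1$ and $Q=R_2=\dots=R_m=\varepsilon$. Choose $A$ with $A^2\vartheta\theta<1<A^2\vartheta$. At $\varepsilon=0$ the two Riccati maps are $\vartheta g(A^2x)$ and $g(\vartheta A^2x)$.

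Let $x_*>0$ solve $A^2\vartheta g(x_*)=x_*$. For these two maps, $\varphi(x)-x$ changes sign at $x_*/A^2$ and at $x_*/(\vartheta A^2)$, respectively. The sign changes persist for small $\varepsilon>0$. Hence both steady states exist, and their ratio tends to $1/\vartheta$ as $\varepsilon\downarrow0$.

2) Take $A=I$, $Q=0$ and $P_0=I$. Let $\mathcal R\subset\mathbb R^n$ be the closure of the set of vectors $\ell(P_k^\sigma,P_k^\rho)$, over all $k$ and all time-varying sensor data. It is compact by Theorem 1. Let $\ell\in\mathcal R$ maximize $\sum_je^{\ell_j}$.

Apply one more period to the pair $X=I$, $Y=\operatorname{diag}(e^{\ell_j})$, with any nonzero rows $C_i$ and any $R_i\ge0$. The resulting vector lies in $\mathcal R$. Indeed, every attainable pair takes this diagonal form after a change of coordinates, which can be absorbed into the rows, and the updates are continuous in the covariances and the $R_i$. So no such period can increase $\sum_je^{\ell_j}$.

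First let all sensors observe coordinate $n$, with $R_1=1$ and the other $R_i=0$. Then $y=e^{\ell_n}$ is replaced by $g(\vartheta y)/(\vartheta g(1))$, which exceeds $y$ if $\vartheta y<1$. Therefore
$$e^{\ell_n}\ge1/\vartheta.\tag{12}$$

Next suppose that $d=\ell_j-\ell_{j+1}<b$ for some $j$. Use noiseless sensors supported on coordinates $j$ and $j+1$, with $C_2=\dots=C_m$. This preserves the sum of these two log-eigenvalues and leaves the others unchanged. We show that it can increase their difference, which contradicts maximality.

Noiseless updates commute with scaling and with changes of coordinates. We may therefore work with any pair of $2\times2$ matrices of determinant one that satisfies $\operatorname{tr}X^{-1}Y=2\cosh(d/2)$, and it suffices to increase this trace. Take $C_1=[1,\ 0]$, $C_2=[0,\ 1]$ and
$$X^{-1}=\begin{bmatrix}1+s^2&s\\s&1\end{bmatrix},\qquad Y^{-1}=\begin{bmatrix}y&t\\t&(1+t^2)/y\end{bmatrix}.$$
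Before the period, the trace is
$$y+\frac{(1+s^2)(1+t^2)}y-2st.\tag{13}$$
Each update changes one diagonal entry of the inverse so as to divide its determinant by $\theta$ or $\vartheta$. After the period, the trace is therefore
$$y\,\frac{(1+\theta\vartheta s^2)(1+\theta\vartheta t^2)}{(1+\theta s^2)(1+\vartheta t^2)}+\frac{(1+\theta s^2)(1+\vartheta t^2)}y-2\theta\vartheta st.$$
Up to fourth-order terms in $(s,t)$, the increase is $2(1-\theta\vartheta)st-c_1s^2-c_2t^2$, where
$$c_1=\frac{1-\theta}y+y\theta(1-\vartheta),\qquad c_2=\frac{1-\vartheta}y+y\vartheta(1-\theta).$$
The discriminant of this quadratic form is
$$(1-\theta\vartheta)^2-c_1c_2=(1-\theta)(1-\vartheta)(1-y^{-2})(1-y^2/\Lambda).$$

If $0<d<b$, the discriminant is positive at $y=e^{d/2}$. Choose a small $(s,t)$ in a direction where the form is positive. By the implicit function theorem, there is $y=e^{d/2}+O(s^2+t^2)$ for which (13) equals $2\cosh(d/2)$. The trace then increases.

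If $d=0$, take $s=t=1$ and $y=2$, so that $X=Y$. The updated inverses have equal determinants. Their $(1,1)$ entries are $1+1/\theta$ and $2(1+\Lambda)/(1+1/\vartheta)$, which differ because $\theta,\vartheta<1$. So the trace increases in this case too.

Thus $\ell_j-\ell_{j+1}\ge b$ for every $j<n$. Together with (12), this gives $e^{\ell_1}\ge\Lambda^{n-1}/\vartheta=\theta\Lambda^n$. ∎

The following example marks a limit of these results. It concerns the mean of the random matrix $\Pi_k$ of Remark 1, for which (1) is only an upper bound.

*Example:* Let $n=m=2$, and let the $t_k^i$ be independent with means $\lambda_i$ and $\Pr(t_k^i=1)=\gamma_i$. Take $\Pi_0=I$ and
$$A=\operatorname{diag}(0,1),\quad Q=\operatorname{diag}(q,0),\quad C_1=[1,\ 0],\quad C_2=[1,\ 1],\quad R_1=R_2=1/q.$$
Let $q\to\infty$ with $k$ fixed, and suppose that sensor $i$ precedes sensor $j$.

If $t_k^i<1$, both innovation variances in period $k$ are of order $q$, while their covariances with the second state stay bounded. The $(2,2)$ entry is then unchanged in the limit. If $t_k^i=1$, the first update removes the large disturbance, and the second multiplies this entry by $1-t_k^j$. Hence
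$$\lim_{q\to\infty}\mathbb E\,[\Pi_k]_{22}=(1-\gamma_i\lambda_j)^k.$$
Whenever $\gamma_1\lambda_2\ne\gamma_2\lambda_1$, the ratio between the two orders is unbounded over $k$ and $q$. So Theorem 1 has no general counterpart for $\mathbb E\,\Pi_k$.

## V. Concluding Remarks

The slot order never decides whether the composite MARE sequence of [1] is bounded. For $m\ge2$, its worst-case effect on the logarithmic scale lies between $b/2$ and $72b$ for steady states of time-invariant plants with $(A,Q^{1/2})$ controllable. For time-varying plants it lies between $(n-\tfrac12)b$ and $72nb$.

The constant $72$ has not been optimized, and the upper bounds are numerically tight enough for design only when $\Lambda$ is close to one. Finding the best constants remains open. So does the question of whether a dimension-free bound holds for a time-invariant plant under arbitrarily varying orders.
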